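# Error exponents of state discrimination with projections in C\*-algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sandwiched Rényi divergences describe the discrimination of two states of a C\*-algebra when every positive contraction may serve as a test. We ask what the error exponents become when the tests must be projections in the tensor powers of the algebra itself. We treat two classes of unital algebras: the infinite-dimensional simple AH algebras, with no condition on dimension growth, and the *trace-blind* algebras, which include every simple algebra with a unique tracial state.

For these we give a single-letter formula for the strong converse exponent, when some sandwiched Rényi divergence of order greater than one is finite. We also give one for the Stein exponent, when the null hypothesis is not tracial. For trace-blind algebras the first formula leaves out a borderline case, and the second requires a non-trivial projection in some tensor power. On the AH algebras above, projections attain the usual strong converse exponent for all such pairs if and only if they separate the tracial states. On the reduced C\*-algebra of $\mathrm{PSL}_2(\mathbb Z)$, the Stein exponent against the trace is the minimum of the relative entropy and $\log 6$.

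## 1 Introduction

In the discrimination of $n$ copies of a state $\rho$ from $n$ copies of a state $\sigma$, the best type II error exponent compatible with a vanishing type I error is the relative entropy $D(\rho\|\sigma)$. At a larger rate $r$, the decay of the type I success probability is governed by the Hoeffding anti-divergence $H_r^*(\rho\|\sigma)$, a transform of the sandwiched Rényi divergences. Mosonyi and Ogawa [MO] proved this for matrices. Hiai and Mosonyi [HM] extended it to injective von Neumann algebras and nuclear C\*-algebras, and general von Neumann algebras were treated in [JL, HMT].

On a C\*-algebra one has to decide what a test is. Remark 4.10 and Lemma 4.11 of [HM] show that admitting spectral projections from outside the algebra does not change the exponents. Here we go in the opposite direction and admit only the projections that belong to the algebra. These are the tests obtained by thresholding an observable inside a gap of its spectrum. The question is whether they attain the usual exponents, and what replaces those exponents when they do not. We know of no earlier treatment of it.

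There are two obstructions, and both come from traces. First, two different tracial states $\tau,\tau'$ may agree on all projections in all tensor powers; we then write $\tau\sim\tau'$. A projection that is unlikely under $\sigma$ can be forced to be small for $\tau'$, hence for $\tau$, and hence unlikely under $\rho$. Second, the trace of a non-zero projection on $n$ copies may be bounded below by $e^{-n\kappa}$.

We show that nothing else intervenes for the two classes of algebras in Definition 4.3. Theorem 4.4 computes the strong converse exponent, under the finiteness assumption of [HM] and apart from a borderline case. Its formula involves the sandwiched Rényi divergences of $\rho$ from geometric means of $\sigma$ and traces. Theorem 4.5 shows that, for non-tracial $\rho$ and $\kappa>0$, the Stein exponent is
$$
\min\Big\{D(\rho\|\sigma),\ \inf_{\tau\sim\tau',\ \gamma>1}\Big[D_\gamma^*(\tau'\|\sigma)+\frac{\gamma}{\gamma-1}\min\{D(\rho\|\tau),\kappa\}\Big]\Big\}. \tag{1.1}
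$$
For arbitrary unital C\*-algebras we obtain only the converse bound of Proposition 4.2.

Several ingredients have precedents. Geometric means occur in finite-dimensional testing against several alternatives [MSW, BV], and optimized Rényi divergences in composite testing [HT]. Lemma 3.1 is related to the work on unitary orbits in [HN] and uses an extreme point argument of Lyapunov type, as in [AA]. We use Hayashi's pinching inequality [Ha], and the observation of Dadarlat and Toms [DT] that ranks outgrow dimensions in tensor powers. The main new step is to optimize over tests whose center-valued trace is prescribed exactly, so that enlarging a test has a cost.

Section 2 collects known facts. Section 3 solves the constrained problem in von Neumann algebras, and Section 4 applies it to C\*-algebras. Appendix A contains what we need about AH algebras.

## 2 Rényi divergences and traces

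All C\*-algebras are unital, and their tensor products are minimal. We write $\varphi_n:=\varphi^{\otimes n}$. A *test* is an element $0\le T\le1$, and a *trace* is a bounded positive tracial functional. A projection is *full* if it generates the algebra as a closed ideal.

Divergences on a C\*-algebra are those of the normal extensions in any representation where both functionals are normal [HM, Theorem 4.3]. We use $D_\alpha^*=(\alpha-1)^{-1}\log Q_\alpha^*$ without normalization, and
$$
H_r^*(\rho\|\sigma):=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\{r-D_\alpha^*(\rho\|\sigma)\}.
$$

**Proposition 2.1.** *Let $\rho,\sigma$ be normal positive functionals on a von Neumann algebra $\mathcal M$, let $\alpha>1$, and put $u=(\alpha-1)/\alpha$. In (ii) and (iv) assume that $\rho,\sigma$ are states.*

*(i) If $Q_\alpha^*(\rho\|\sigma)<\infty$, then $\rho_n(T)\le Q_\alpha^*(\rho\|\sigma)^{n/\alpha}\sigma_n(T)^u$ for every test $T$.*

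*(ii) If $\operatorname{supp}\rho\le\operatorname{supp}\sigma$ and $\rho_n(T)\le K^n\sigma_n(T)^u$ for all $n$ and all tests, then $Q_\alpha^*(\rho\|\sigma)\le K^\alpha$.*

*(iii) If $\sigma=\mu(s\,\cdot)$ for a faithful normal trace $\mu$, then*
$$
Q_\alpha^*(\rho\|\sigma)=\sup_{x\in\mathcal M_+}\big\{\alpha\rho(x)-(\alpha-1)\mu\big((s^{u/2}xs^{u/2})^{1/u}\big)\big\}.
$$

*(iv) If $\rho_n(T_n)\to1$, then $\liminf\frac1n\log\sigma_n(T_n)\ge-D(\rho\|\sigma)$. For $r<D(\rho\|\sigma)$ there are tests with $\rho_n(T_n)\to1$ and $\sigma_n(T_n)\le e^{-nr}$.*

Assertion (i) and the first half of (iv) follow from monotonicity and additivity [BST]. For (ii), $D_\alpha^*$ is the regularized measured Rényi divergence by [HMT, Lemma VI.3]. Applying [HM, Proposition 3.13] to the outcome distributions reduces to two-outcome measurements, for which the hypothesis bounds the classical $Q_\alpha$ by $2K^{n\alpha}$. Assertion (iii) is [HM, Proposition 2.3].

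The second half of (iv) follows from Ogata's inequality [Og], which bounds $\min_T\{\varphi(1-T)+\psi(T)\}$ by the Petz quantity $Q_\beta(\varphi\|\psi)$ for $0<\beta<1$. One takes $\varphi=\rho_n$, $\psi=e^{nr}\sigma_n$ and $\beta$ close to $1$.

Next, let $\sigma$ be a state and $\tau_1,\dots,\tau_k$ traces on a C\*-algebra $\mathcal A$. Let $\theta_0,\dots,\theta_k>0$ sum to one. Choose a trace $\mu$ in whose GNS representation all $\tau_i$ are normal. On the summand $\pi_\mu(\mathcal A)''$ of $\mathcal A^{**}$, the $\tau_i$ have central densities $h_i$, and $\sigma$ has a density $s$. Define
$$
\omega=\sigma^{\theta_0}\tau_1^{\theta_1}\cdots\tau_k^{\theta_k}:=\mu\big(s^{\theta_0}h_1^{\theta_1}\cdots h_k^{\theta_k}\,\cdot\,\big).
$$
By homogeneity this does not depend on $\mu$. For $k=0$ we put $\omega=\sigma$. The densities commute, so Hölder's inequality gives, for every test,
$$
\omega_n(T)\le\sigma_n(T)^{\theta_0}\prod_i(\tau_i)_n(T)^{\theta_i}. \tag{2.1}
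$$

## 3 The von Neumann algebra case

Let $\rho,\sigma$ be normal states on $\mathcal M$, and let $z$ be the largest finite central projection. We assume that $z\mathcal M$ has a faithful normal tracial state $\mu$. Let $\mathcal Z$ be the center of $z\mathcal M$, let $E(x)\in\mathcal Z$ be the center-valued trace of $zx$, and let $s$ be the density of $\sigma$ on $z\mathcal M$.

We also fix a unital von Neumann subalgebra $\mathcal Y\subseteq\mathcal Z$, and write $h\mapsto\bar h$ for the $\mu$-preserving conditional expectation onto it.

The finite part of $\mathcal M^{\otimes n}$ has unit $z_n=z^{\otimes n}$ and center-valued trace $E^{\otimes n}$. We keep the symbols $E$, $\mu$ and the bar on tensor powers. A product containing a quotient is understood to vanish where the denominator does.

### 3.1 Unitary orbits of projections

**Lemma 3.1.** *Let $\mathcal M=\pi(\mathcal B)''$ for a C\*-algebra $\mathcal B$, and suppress $\pi$. Let $T\in\mathcal M$ be a test. Suppose that $P_l\in\mathcal B$ are projections with $P_l$ and $1-P_l$ full, and that $\|E(P_l)-E(T)\|_1\to0$. Then $(\rho(T),\sigma(T))$ is a limit of pairs $(\rho(P),\sigma(P))$ with $P$ a projection in $\mathcal B$.*

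*Proof.* Put $g=E(T)$, $g_l=E(P_l)$ and
$$
T_l=T-\frac{(g-g_l)_+}{g}\,T+\frac{(g_l-g)_+}{z-g}\,(1-T).
$$
These are tests with $E(T_l)=g_l$, and $T_l\to T$ weakly. We may therefore assume $E(T)=E(P)$ for a single $P=P_l$. By Kaplansky's theorem, the unitaries $e^{ib}$ with $b=b^*\in\mathcal B$ are strongly\* dense in the unitary group of $\mathcal M$. So we may conjugate $P$ by unitaries of $\mathcal M$, and treat the two central summands separately.

*The finite summand.* Take an extreme point $T'$ of the weakly compact convex set of tests with the same values of $E,\rho,\sigma$ as $T$. Let $f_\varepsilon=1_{(\varepsilon,1-\varepsilon)}(T')$.

If $f_\varepsilon\mathcal Mf_\varepsilon$ were not abelian, it would contain a copy of $M_2$. The traceless self-adjoint part of this copy has dimension three and lies in $\ker E$. It therefore contains a non-zero element annihilated by $\rho$ and $\sigma$, contradicting extremality. Hence $f=1_{(0,1)}(T')$ is an abelian projection.

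If $f\ne0$, there is a central summand $M_k(L^\infty)$ on which $T'$ has exactly one eigenvalue in $(0,1)$ almost everywhere. Its matrix trace is then not an integer, which contradicts $E(T')=E(P)$. So $T'$ is a projection, and it is unitarily equivalent to $P$.

*The properly infinite summand.* Fullness gives $1\precsim P^{\oplus k}$ for some $k$. Thus $P$ is properly infinite and equivalent to $1$, and the same holds for $1-P$.

Since this summand absorbs $B(\ell^2)$, there are isometries $v_j,v_j',v_j''$ with mutually orthogonal ranges and $v_j\to1$ strongly\*. Then $w_j=v_jT^{1/2}+v_j'(1-T)^{1/2}$ is an isometry, and $1-w_jw_j^*\ge v_j''v_j''^*$. Hence $w_jw_j^*$ is unitarily equivalent to $P$. Finally $w_j^*\to T^{1/2}$ strongly, so $w_jw_j^*\to T$ weakly. ∎

### 3.2 The cost of a prescribed trace

For $0\le\delta\le1$ put $s_\delta=s+\delta E(s)$ and
$$
c_\lambda^\delta:=E\big(s_\delta^{-1/\lambda}\big)^{-\lambda}\quad(0<\lambda<\infty),\qquad c_\infty^\delta:=E(s_\delta),\qquad \nu_\lambda^\delta:=\mu(c_\lambda^\delta\,\cdot\,),
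$$
with $0^{-1}=\infty$ and $\infty^{-1}=0$. We omit $\delta$ when it is zero. These conditional power means increase with $\lambda$ and decrease to $c_\lambda$ as $\delta\searrow0$. Moreover, $\nu_\lambda(1)\le1$.

**Lemma 3.2.** *Let $0<\lambda<\infty$, $w=1/(1+\lambda)$ and $\gamma=1/(1-w)$. For $m\in L^1(\mathcal Z)_+$ with $\mu(m)\le1$, put*
$$
h=m\,(\bar c_\lambda/\bar m)^w,\qquad h'=c_\lambda\,(\bar m/\bar c_\lambda)^{1-w},\qquad a=\mu(h).
$$
*Then $\bar h=\overline{h'}$ and $a\le1$. If $a>0$, the tracial state $\tau'=\mu(h'\,\cdot)/a$ satisfies*
$$
D_\gamma^*(\tau'\|\sigma)\le-(1+\lambda)\log a.
$$

*Proof.* Both conditional expectations equal $\bar m^{1-w}\bar c_\lambda^{\,w}$, so $a\le1$ by Hölder's inequality. Since $\gamma-1=1/\lambda$,
$$
Q_\gamma^*(a\tau'\|\sigma)=\mu\big(h'^{\,\gamma}s^{-1/\lambda}\big)=\mu\big(h'^{\,\gamma}c_\lambda^{-1/\lambda}\big)=\mu(c_\lambda\bar m/\bar c_\lambda)\le1.\qquad∎
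$$

**Lemma 3.3.** *Let $R>0$, $0<\delta\le1$ and $0=\lambda_0<\lambda_1<\dots<\lambda_L<\lambda_{L+1}=\infty$, with $L\ge1$. For large $n$ there are tests $S_n\le z_n$ with $E(S_n)=e^{-nR}z_n$ such that, uniformly over projections $p\in\mathcal Z^{\otimes n}$,*
$$
\sigma_n(pS_n)\le e^{o(n)}\sum_{k=1}^{L+1}e^{-nR(1+\lambda_{k-1})}\,(\nu_{\lambda_k}^\delta)_n(p).
$$

*Proof.* We work in the abelian algebra generated by $\mathcal Z$ and $s$, and in its tensor powers. It suffices to find
$$
K_n=e^{o(n)}\sum_ke^{-nR\lambda_{k-1}}(c_{\lambda_k}^\delta)^{\otimes n}
$$
such that $Q_n=1\{s^{\otimes n}\le K_n\}$ satisfies $E(Q_n)\ge e^{-nR}z_n$. Then $S_n=e^{-nR}Q_n/E(Q_n)$ has the required properties.

Condition on $\mathcal Z^{\otimes n}$. Where $E(s)^{\otimes n}=0$ there is nothing to prove. Elsewhere $X=\log s_\delta^{\otimes n}$ is a sum of independent variables.

For $0\le\beta\le1/\lambda_1$, tilt the conditional law by $e^{-\beta X}$. Up to a constant, each summand is $\log y$ with $y\ge\delta$ and $Ey=1+\delta$. Its tilted density is at most $((1+\delta)/\delta)^\beta$, and $E\log^2y\le\log^2\delta+2$. So the tilted variance of $X$ is at most $Cn$, where $C$ depends only on $\delta$ and $\lambda_1$.

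Let $M(\beta)$ be the tilted mean, and put $I(\beta)=-\beta M(\beta)-\log Ee^{-\beta X}$. This function is continuous and non-negative, and $I(0)=0$. With $\lambda=1/\beta$ we have
$$
M(\beta)=\log(c_\lambda^\delta)^{\otimes n}-\lambda I(\beta).
$$
Put $J=nR-n^{2/3}$. Choose $\beta\in(0,1/\lambda_1]$ with $I(\beta)=J$ if possible, and otherwise take $\beta=1/\lambda_1$. Let $k$ be least with $\lambda\le\lambda_k$. In both cases
$$
I(\beta)\le J,\qquad M(\beta)\le\log(c_{\lambda_k}^\delta)^{\otimes n}-\lambda_{k-1}J.
$$
By Chebyshev's inequality, the event $|X-M(\beta)|\le\sqrt{2Cn}$ has tilted probability at least $1/2$. Its original conditional probability is therefore at least $\frac12e^{-J-\beta\sqrt{2Cn}}$, which exceeds $e^{-nR}$ for large $n$. On this event $s^{\otimes n}\le K_n$, if we take $o(n)=\lambda_Ln^{2/3}+\sqrt{2Cn}$. ∎

### 3.3 A single-letter bound

A *triple on $n$ copies* is $(T,t,p)$, where $T\in\mathcal M^{\otimes n}$ is a test, $0<t\le1$, $p\in\mathcal Y^{\otimes n}$ is a non-zero projection, and $E(T)\le tp$. Triples are closed under tensor products, and under multiplying $T$ and $t$ by the same number in $(0,1]$.

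**Proposition 3.4.** *Let $k\ge1$, let $u,v_1,\dots,v_k>0$, and assume $u+v<1$, where $v=\sum v_i$. Let $\lambda_i\in(0,\infty)$ and $b_i=v_i/(1+\lambda_i)$. Define $\alpha,q$ by $(\alpha-1)/\alpha=1/q=u+v$. Suppose that every triple, on any number $n$ of copies, satisfies*
$$
\rho_n(T)\le K^n\,\sigma_n(T)^u\,t^v\prod_i(\nu_{\lambda_i})_n(p)^{b_i}. \tag{3.1}
$$
*Then there is $m\in L^1(\mathcal Z)_+$ with $\mu(m)\le1$ for which the densities $h_i$ given by Lemma 3.2 for $\lambda_i$ satisfy*
$$
Q_\alpha^*(\rho\|\omega)\le K^\alpha,\qquad \omega=\mu\Big(s^{uq}\prod_ih_i^{v_iq}\,\cdot\,\Big).
$$

*Proof.* Taking $T=1-z$ and $t\to0$ shows that $\rho(z)=1$. So we may assume $z=1$.

*Step 1: minimax.* Put $b=\sum b_i<v$ and $G=\prod\bar c_{\lambda_i}^{\,b_i}$. Then $\prod h_i^{v_iq}=gG^q$, where $g=m^{vq}\bar m^{-bq}$. As $m$ varies, $g$ runs through
$$
\mathcal K=\Big\{g\in L^{1/(vq)}(\mathcal Z)_+:\ \mu\Big(\big(\overline{g^{1/(vq)}}\big)^{v/(v-b)}\Big)\le1\Big\}.
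$$
This is the positive part of the unit ball of a mixed norm. It is convex, closed and bounded in the reflexive space $L^{1/(vq)}$, hence weakly compact.

For $x\in\mathcal M_+$ put $Y_x=E\big((s^{u/2}xs^{u/2})^q\big)$. Proposition 2.1(iii) gives
$$
Q_\alpha^*(\rho\|\omega)=\sup_x\{\alpha\rho(x)-(\alpha-1)\mu(gG^qY_x)\}.
$$
The expression in braces is concave in $x$ and affine in $g$. It is also weakly continuous on $\mathcal K$. Indeed, $Y_x\le\|x\|^qE(s^{uq})\in L^{1/(uq)}$, so the integral over $\{G\le C\}$ is weakly continuous. By Hölder's inequality the rest is at most $\|x\|^q\sigma(1\{G>C\})^{uq}$, uniformly in $g$.

The minimax theorem now gives
$$
\min_mQ_\alpha^*(\rho\|\omega)=\sup_x\{\alpha\rho(x)-(\alpha-1)N(x)^q\},\qquad N(x)^q:=\sup_{g\in\mathcal K}\mu(gG^qY_x).
$$
Since $\sup_{y\ge0}\{\alpha Ky-(\alpha-1)y^q\}=K^\alpha$, it remains to prove $\rho(x)\le KN(x)$.

The conditional and ordinary Hölder inequalities, with their equality cases, give
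$$
N(x)=\mu\Big(\Big[G\,\big(\overline{Y_x^{1/(uq)}}\big)^u\Big]^{1/(u+b)}\Big)^{u+b}. \tag{3.2}
$$
We use this formula on tensor powers too. The functional $N$ is homogeneous and monotone, and $N(x^{\otimes n})=N(x)^n$. Also $N(fxf)\le N(x)$ for every projection $f$ commuting with $s$.

*Step 2: finite spectra.* It is enough to treat $x=f_0xf_0$ with $\|x\|\le1$, where
$$
f_0=1\{s\le C\}\prod_i1\{\bar c_{\lambda_i}\le C\},
$$
and then let $C\to\infty$. Round $s$ and each $\bar c_{\lambda_i}$ upwards to a fine finite grid where they are at most $C$. This changes $N(x)$ arbitrarily little. It preserves (3.1) for $T\le f_0^{\otimes n}$ and $p\le\prod_i1\{\bar c_{\lambda_i}\le C\}^{\otimes n}$, because $(\nu_{\lambda_i})_n(p)=\mu(\bar c_{\lambda_i}^{\otimes n}p)$. Only such triples occur below, so we use the rounded operators from now on.

Split $f_0^{\otimes n}$ by the joint spectral projections of $s^{\otimes n}$ and the $\bar c_{\lambda_i}^{\otimes n}$. The number $M_n$ of pieces $f$ grows polynomially.

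*Step 3: slicing.* Let $T\le f$ be a projection, and let $a,a'$ be the values of $s^{\otimes n},G^{\otimes n}$ on $f$. For $j,l\ge0$ put
$$
y_j=1\{2^{-j-1}<E(T)\le2^{-j}\},\qquad p_{jl}=1\{2^{-l-1}<\bar y_j\le2^{-l}\}.
$$
Then $T=\sum_{j,l}Ty_jp_{jl}$. Each $\bar c_{\lambda_i}^{\otimes n}$ has the same constant value on $p_{jl}$ as on $f$, since its spectral projections lie in $\mathcal Y^{\otimes n}$.

We have $\mu(Ty_jp_{jl})\le2^{-j-l}\mu(p_{jl})$. Applying (3.1) to $(Ty_jp_{jl},2^{-j},p_{jl})$, when $p_{jl}\neq0$, gives
$$
\rho_n(Ty_jp_{jl})\le K^nW_{jl},\qquad W_{jl}:=a^ua'\,2^{-j(u+v)-lu}\mu(p_{jl})^{u+b}.
$$
Since $Y_T=a^{uq}E(T)$, restricting the integral in (3.2) to $p_{jl}$ shows that $W_{jl}\le4N(T)$. We also have $W_{jl}\le C_1^n2^{-u(j+l)}$ for a constant $C_1$. Using the first bound for $j,l<n^2$ and the second otherwise, we obtain
$$
\rho_n(T)\le4n^4K^nN(T)+\varepsilon_n, \tag{3.3}
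$$
where $\varepsilon_n$ is independent of $T$ and $f$, and $\varepsilon_n^{1/n}\to0$.

Now put $X_f=fx^{\otimes n}f$ and $T_j=1\{X_f>2^{-j}\}$. Then
$$
X_f\le2^{-n^2}+\sum_{j=1}^{n^2}2^{-j}T_j,\qquad 2^{-j}N(T_j)\le N(X_f)\le N(x)^n.
$$
The pinching inequality $x^{\otimes n}\le M_n\sum_fX_f$ and (3.3) yield
$$
\rho(x)^n\le M_n^2\big(4n^6K^nN(x)^n+\varepsilon_n+2^{-n^2}\big).
$$
Taking $n$th roots and letting $n\to\infty$ finishes the proof. ∎

## 4 The C\*-algebra case

### 4.1 The exponents for projections

Let $\rho,\sigma$ be states on a C\*-algebra $\mathcal A$, and let $r\ge0$.

**Definition 4.1.** The optimal success probability with projections is
$$
\mathsf p_n(r):=\sup\{\rho_n(P):\ P\in\mathcal A^{\otimes n}\text{ a projection},\ \sigma_n(P)\le e^{-nr}\}.
$$
The Stein exponent $D^\sharp(\rho\|\sigma)$ is the supremum of the $r\ge0$ with $\mathsf p_n(r)\to1$.

For tracial states, $\tau\sim\tau'$ means that $\tau_n(P)=\tau_n'(P)$ for every $n$ and every projection $P\in\mathcal A^{\otimes n}$. Put
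$$
R_r(\tau):=\max\Big\{0,\ \sup_{\tau'\sim\tau}H_r^*(\tau'\|\sigma)\Big\},
$$
$$
H_r^\sharp(\rho\|\sigma):=\sup\ \frac{\alpha-1}{\alpha}\Big\{\theta_0r+\sum_{i=1}^k\theta_iR_r(\tau_i)-D_\alpha^*\big(\rho\,\big\|\,\sigma^{\theta_0}\tau_1^{\theta_1}\cdots\tau_k^{\theta_k}\big)\Big\}. \tag{4.1}
$$
The supremum is over $\alpha>1$, $k\ge0$, tracial states $\tau_i$, and strictly positive probability vectors $\theta$.

Clearly $R_r(\tau)\le r$ and $H_r^*\le H_r^\sharp\le r$.

**Proposition 4.2.** *On every C\*-algebra, $\mathsf p_n(r)\le e^{-nH_r^\sharp(\rho\|\sigma)}$ for all $n$.*

*Proof.* Let $P$ be a projection with $\sigma_n(P)\le e^{-nr}$. Proposition 2.1(i), applied to $(\tau',\sigma)$ for every $\tau'\sim\tau$, gives
$$
\tau_n(P)\le e^{-nR_r(\tau)}. \tag{4.2}
$$
Insert this in (2.1), and apply Proposition 2.1(i) to $(\rho,\omega)$. ∎

**Definition 4.3.** We consider two classes of algebras.

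**(I)** $\mathcal A$ is simple, infinite-dimensional and *AH*. The last condition means that $\mathcal A$ is the closure of an increasing sequence of unital subalgebras of the form $qM_d(C(X))q$, with $X$ compact metrizable and $q$ a projection. We put $\kappa:=\infty$.

**(II)** $\mathcal A$ is *trace-blind*. By this we mean that it has a tracial state $\tau$, and that for every $n$, each non-zero projection of $\mathcal A^{\otimes n}$ is full and has the same value at all tracial states of $\mathcal A^{\otimes n}$. Then $R_r:=R_r(\tau)$ does not depend on $\tau$, and we put
$$
\kappa:=\sup\Big\{-\frac1n\log\tau_n(P):\ n\ge1,\ 0\ne P\in\mathcal A^{\otimes n}\text{ a projection}\Big\}.
$$

This $\kappa$ is a regularized logarithmic version of the Kadison constant [Su]. Simplicity and uniqueness of the tracial state pass to minimal tensor products, so (II) contains all simple algebras with a unique tracial state. It also contains $C(X,M_d)$ for connected $X$, with $\kappa=\log d$.

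**Theorem 4.4.** *Assume that $D_\alpha^*(\rho\|\sigma)<\infty$ for some $\alpha>1$. In case (I), and in case (II) when $R_r<\kappa$,*
$$
\lim_{n\to\infty}-\frac1n\log\mathsf p_n(r)=H_r^\sharp(\rho\|\sigma).
$$
*In case (II) with $R_r>\kappa$, we have $\mathsf p_n(r)=0$ for all $n$.*

We make no assertion about the limit when $R_r=\kappa$.

**Theorem 4.5.** *Let $\mathcal A$ be of class (I), or of class (II) with $\kappa>0$. If $\rho$ is not tracial, then $D^\sharp(\rho\|\sigma)$ equals (1.1).*

### 4.2 Proofs of the theorems

Let $\mathcal M$ be generated by the GNS representation of the sum of $\rho$, $\sigma$ and some tracial state. This sum is faithful on the center and $z\ne0$, so Section 3 applies. We first give two lemmas.

**Lemma 4.6.** *The subalgebra $\mathcal Y$ can be chosen, with $\mathcal Y=\mathbb Cz$ in case (II), so that the following hold.*

*(a) Tracial states $\mu(h\,\cdot)$ and $\mu(h'\,\cdot)$ with $\bar h=\overline{h'}$ are equivalent under $\sim$.*

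*(b) Let $0<R<\kappa$ and $\zeta>0$. There is a constant $C$ with the following property for all large $N$ and $n=\lceil N/(1+\zeta)\rceil$. For every non-zero projection $p\in\mathcal Y^{\otimes n}$ there are $g\in\mathcal Z^{\otimes N}$ and projections $P_l\in\mathcal A^{\otimes N}$, with $P_l$ and $1-P_l$ full, such that*
$$
e^{-nR}z_N\le g\le Ce^{-nR}z_N,\qquad \|E(P_l)-g(p\otimes1)\|_1\to0.
$$

*Proof.* Case (I) is proved in Appendix A. In case (II), (a) is immediate. For (b), choose a projection $P\in\mathcal A^{\otimes j}$ of trace $t_0\in(0,e^{-jR})$. Let $i=\lfloor nR/\log(1/t_0)\rfloor$, so that $ij\le n$. Take $P_l=P^{\otimes i}\otimes1$, $g=t_0^iz_N$ and $C=1/t_0$. ∎

**Lemma 4.7.** *Let $0<R<\kappa$, and let $\delta$ and the $\lambda_k$ be as in Lemma 3.3. Let $(T_n,e^{-nR},p_n)$ be triples such that, for $1\le k\le L+1$,*
$$
\limsup\tfrac1n\log\sigma_n(T_n)<-r,\qquad \limsup\tfrac1n\log(\nu_{\lambda_k}^\delta)_n(p_n)<(1+\lambda_{k-1})R-r. \tag{4.3}
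$$
*Then there are integers $n=n(N)\le N$, tending to infinity, with $\mathsf p_N(r)\ge(1-o(1))\rho_n(T_n)$.*

*Proof.* Choose $R'\in(0,R)$ and $r'>r$ for which (4.3) still holds. Lemma 3.3 gives tests with $E(S_n)=e^{-nR'}z_n$ and $\sigma_n(p_nS_n)\le e^{-nr'}$ for large $n$.

Choose $\zeta>0$ with $(1+\zeta)r<r'$, and apply Lemma 4.6(b) to $p_n$. Regard operators on $n$ copies as operators on $N$ copies. With $\eta_n=Ce^{-n(R-R')}$, put
$$
T=(1-\eta_n)T_n+e^{nR'}\big(gp_n-(1-\eta_n)E(T_n)\big)S_n,
$$
where $E$ is taken on $N$ copies. The coefficient of $S_n$ is central and lies between $0$ and $\eta_np_n$. So for large $N$, $T$ is a test with
$$
E(T)=gp_n,\qquad \sigma_N(T)\le2e^{-nr'}<e^{-Nr},\qquad \rho_N(T)\ge(1-\eta_n)\rho_n(T_n).
$$
Now apply Lemma 3.1 with $\mathcal B=\mathcal A^{\otimes N}$. ∎

*Proof of Theorem 4.4.* The last assertion follows from (4.2). By Proposition 4.2 it remains to show that $H_r^\sharp$ is attainable.

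Put $R_*=r$ in case (I) and $R_*=R_r$ in case (II). Fix $\eta>0$ with $R_*+\eta<\kappa$. Choose $\varepsilon>0$ and $L$ with $\varepsilon(r+\eta)\le\eta$ and $L\varepsilon\eta>r$. For $k\le L$ put $\lambda_k=k\varepsilon$ and $w_k=1/(1+\lambda_k)$.

*Step 1: duality.* To a triple with $\rho_n(T)>0$ attach the numbers
$$
a=-\tfrac1n\log\rho_n(T),\qquad d_0=r+\tfrac1n\log\sigma_n(T),\qquad d_k=w_kr+\tfrac1n\log\big(t\,(\nu_{\lambda_k})_n(p)^{w_k}\big)\quad(1\le k\le L).
$$
Let $V\in[0,r]$ be the infimum of $a+\max\{0,d_0,\dots,d_L\}$ over these triples. We claim that $V\le H_r^\sharp$.

Consider the real vectors that dominate $(a,a+d_0,\dots,a+d_L)$ for some triple. Taking tensor products shows that their closure is convex. It is disjoint from $(-\infty,V)^{L+2}$. Separation gives $u,v_k\ge0$, with $u+v\le1$ for $v=\sum v_k$, such that $a+ud_0+\sum v_kd_k\ge V$ for all these triples. In other words, (3.1) holds with $b_k=v_kw_k$ and
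$$
\log K=\Big(u+\sum b_k\Big)r-V. \tag{4.4}
$$
By the finiteness assumption, Proposition 2.1(i) supplies another inequality of the form (3.1), with $0<u<1$ and $v=0$. Take a geometric mean of the two, with small weight on the second. After lowering $V$ arbitrarily little in (4.4), we may thus assume $u>0$ and $u+v<1$.

If $v=0$, Proposition 2.1(ii) gives $V\le H_r^*\le H_r^\sharp$.

If $v>0$, discard the indices with $v_k=0$ and apply Proposition 3.4. Since $\omega\ne0$, every $a_k=\mu(h_k)$ is positive. By Lemmas 3.2 and 4.6(a), the tracial states $\tau_k=\mu(h_k\,\cdot)/a_k$ satisfy $R_r(\tau_k)\ge w_kr+\log a_k$. Taking $\theta_0=uq$ and $\theta_k=v_kq$ in (4.1) gives
$$
H_r^\sharp\ge ur+\sum v_k(w_kr+\log a_k)-\log K-\sum v_k\log a_k=V.
$$

*Step 2: construction.* Choose a triple on $l$ copies that comes within $\eta$ of the infimum $V$. Multiply $T$ and $t$ by $e^{-l(\eta+\max\{0,d_0,\dots,d_L\})}$. The result satisfies $t\le e^{-l\eta}$ and
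$$
\rho_l(T)\ge e^{-l(H_r^\sharp+2\eta)},\qquad \sigma_l(T)\le e^{-l(r+\eta)},\qquad t\,(\nu_{\lambda_k})_l(p)^{w_k}\le e^{-l(w_kr+\eta)}. \tag{4.5}
$$
We have $w_k(r+\log\nu_{\lambda_k}(1))\le R_*$. This is trivial in case (I), and in case (II) it follows from Lemma 3.2 with $m=z$. Hence (4.5) survives if $t$ is replaced by $\max\{t,e^{-l(R_*+\eta)}\}$. We may therefore write $t=e^{-lR}$ with $\eta\le R\le R_*+\eta<\kappa$.

For $1\le k\le L$, (4.5) and $\varepsilon R\le\eta$ give
$$
\tfrac1l\log(\nu_{\lambda_k})_l(p)\le(1+\lambda_k)(R-\eta)-r<(1+\lambda_{k-1})R-r.
$$
The inequality between the outer terms also holds for $k=L+1$, because $L\varepsilon\eta>r$. These finitely many strict inequalities persist for $\nu_{\lambda_k}^\delta$ when $\delta$ is small.

For $n=jl+i$ with $0\le i<l$, put $T_n=T^{\otimes j}\otimes e^{-iR}1$ and $p_n=p^{\otimes j}\otimes z_i$. The triples $(T_n,e^{-nR},p_n)$ satisfy (4.3). Lemma 4.7 gives
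$$
\limsup_{N\to\infty}-\tfrac1N\log\mathsf p_N(r)\le H_r^\sharp+2\eta,
$$
and $\eta$ can be taken arbitrarily small. ∎

*Proof of Theorem 4.5.* Let $S$ denote (1.1). Suppose that projections satisfy $\rho_n(P_n)\to1$ and $\sigma_n(P_n)\le e^{-nr}$. Proposition 2.1(iv) and the definition of $\kappa$ give $r\le D(\rho\|\sigma)$ and
$$
\liminf\tfrac1n\log\tau_n(P_n)\ge-\min\{D(\rho\|\tau),\kappa\}.
$$
Comparing with (4.2) yields $r\le S$.

Conversely, let $0\le r<S$. If $\rho(z)=1$, let $d$ be the density of $\rho$ and put
$$
m=E(d),\qquad \Delta=D(\rho\|\mu(m\,\cdot)),\qquad \ell(\lambda)=\mu\big(\bar m\log(\bar m/\bar c_\lambda)\big).
$$
If $\rho(z)<1$, put $\Delta=\infty$ and $\ell(\lambda)=-\log\nu_\lambda(1)$. In both cases $\ell\ge0$. Since $\rho$ is not tracial, $R_0:=\min\{\Delta,\kappa\}$ is positive. We claim that
$$
S\le(1+\lambda)R_0+\ell(\lambda),\qquad 0<\lambda<\infty. \tag{4.6}
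$$

Assume that the right side is finite. If $R_0=\Delta$, apply Lemma 3.2 to $m$. The state $\tau=\mu(h\,\cdot)/a$ is equivalent to $\tau'$, and $D(\rho\|\tau)=\Delta+w\ell(\lambda)+\log a$. Since $\gamma/(\gamma-1)=1+\lambda$, the terms $\log a$ cancel and (4.6) follows. If $R_0=\kappa$, then $\mathcal Y=\mathbb Cz$ and $\ell(\lambda)=-\log\nu_\lambda(1)$. Lemma 3.2 with $m=z$ gives $D_\gamma^*(\tau'\|\sigma)\le\ell(\lambda)$, which again proves (4.6).

We can now choose $R\in(0,R_0)$ and a grid such that
$$
(1+\lambda_{k-1})R+\ell(\lambda_k)>r,\qquad 1\le k\le L+1. \tag{4.7}
$$
If $R_0=\infty$, take $R>r$. Otherwise take $\lambda_L>2r/R_0$, a small mesh, and $R$ close to $R_0$.

Define $\ell^\delta$ by replacing $c_\lambda$ with $c_\lambda^\delta$. By monotone convergence, (4.7) holds for $\ell^\delta$ when $\delta$ is small. Choose real numbers $\ell_k<\ell^\delta(\lambda_k)$ for which it still holds. Proposition 2.1(iv) provides tests $U_n$ with $\rho_n(U_n)\to1$ and $\limsup\frac1n\log\sigma_n(U_n)<-r$.

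If $\rho(z)<1$, take $T_n=(1-z_n)U_n$ and $p_n=z_n$.

If $\rho(z)=1$, take
$$
Q_n=1\{d^{\otimes n}>e^{nR}m^{\otimes n}\},\qquad p_n=\prod_k1\{\bar m^{\otimes n}>e^{n\ell_k}(\overline{c_{\lambda_k}^\delta})^{\otimes n}\},\qquad T_n=p_nU_n^{1/2}Q_nU_n^{1/2}.
$$
The law of large numbers gives $\rho_n(Q_n)\to1$ and $\rho_n(p_n)\to1$. Each factor of $T_n$ therefore moves the GNS vector of $\rho_n$ by $o(1)$. Markov's inequality gives $E(Q_n)\le e^{-nR}$ and $(\nu_{\lambda_k}^\delta)_n(p_n)\le e^{-n\ell_k}$. Moreover $T_n\le U_n$, and $E(T_n)\le p_nE(Q_n)$ by traciality.

In either case $(T_n,e^{-nR},p_n)$ is a triple for large $n$, (4.3) holds, and $\rho_n(T_n)\to1$. Lemma 4.7 gives $\mathsf p_N(r)\to1$. ∎

### 4.3 Consequences and examples

**Corollary 4.8.** *Consider pairs of states satisfying the finiteness assumption of Theorem 4.4.*

*(i) On an algebra of class (I), $-\frac1n\log\mathsf p_n(r)\to H_r^*(\rho\|\sigma)$ for all such pairs and all $r\ge0$ if and only if the projections of $\mathcal A$ separate its tracial states.*

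*(ii) On a simple algebra with unique tracial state $\tau$ and $\kappa>0$, the limit is $H_r^*(\rho\|\sigma)$ if $H_r^*(\tau\|\sigma)<\kappa$, and it is $+\infty$ if $H_r^*(\tau\|\sigma)>\kappa$.*

*Proof.* We first show that $H_r^\sharp=H_r^*$ whenever $\sim$ is equality. Fix a finite term of (4.1). In (2.1), bound each $(\tau_i)_n(T)$ either by $1$ or by Proposition 2.1(i) for $(\tau_i,\sigma)$. This gives $\rho_n(T)\le K^n\sigma_n(T)^{u}$ for all tests, with $0<u<1$. The orders can be chosen so that $ur-\log K$ is arbitrarily close to the fixed term. Proposition 2.1(ii) shows that $ur-\log K\le H_r^*(\rho\|\sigma)$.

Theorem 4.4 now gives (ii) and the sufficiency in (i).

For the necessity, let $\tau\ne\tau'$ agree on the projections of $\mathcal A$. Take $\rho=\tau$ and $\sigma=(\tau+\tau')/2$. Then $\rho\sim\sigma$ by Appendix A, so $\mathsf p_n(r)\le e^{-nr}$. On the other hand, $H_r^*(\rho\|\sigma)\le\max\{0,r-D(\rho\|\sigma)\}<r$ for $r>0$. ∎

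**Remark 4.9.** For the simple inductive limits with slow dimension growth studied in [BDR], the condition in (i) is equivalent to real rank zero. It therefore fails for Goodearl's algebras of real rank one over $[0,1]$ [Go]. In general it is weaker than real rank zero, as Villadsen's algebras with a unique trace and positive real rank show [Vi].

**Example 4.10.** Let $\mathcal A=C(X,M_d)$ with $X$ connected. Let $\rho$ and $\sigma$ be given by density matrices $\rho_0\ne1/d$ and $\sigma_0>0$ at two different points of $X$. A single unrestricted test distinguishes them perfectly. With projections, Theorem 4.5 gives the finite exponent
$$
D^\sharp(\rho\|\sigma)=\inf_{\beta>0}\frac{\log\operatorname{Tr}\sigma_0^{-\beta}-(1+\beta)S(\rho_0)}{\beta},
$$
where $S$ is the von Neumann entropy.

**Example 4.11.** Let $\Gamma=\mathrm{PSL}_2(\mathbb Z)=\mathbb Z_2*\mathbb Z_3$. The algebra $\mathcal A=C_r^*(\Gamma)$ is simple with a unique tracial state $\tau$ [PS]. We claim that $\kappa=\log6$.

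The two free factors provide free projections of traces $1/2$ and $2/3$. Their infimum belongs to $\mathcal A$ and has trace $1/6$ [ABH], so $\kappa\ge\log6$.

Conversely, $\Gamma$ has a free subgroup $F$ of index $6$. Hence $\mathcal A^{\otimes n}$ embeds in $M_{6^n}(C_r^*(F^n))$ with the normalized trace preserved. The group $F^n$ is torsion-free and satisfies the Baum–Connes conjecture [HK], so its canonical trace is integer-valued on $K_0$. Thus $\tau_n(P)\in6^{-n}\mathbb Z$ for every projection $P$, which proves the claim.

By Theorem 4.5, every state $\rho$ satisfies
$$
D^\sharp(\rho\|\tau)=\min\{D(\rho\|\tau),\ \log6\},
$$
the case $\rho=\tau$ being trivial.

## A Projections in AH algebras

We prove Lemma 4.6 in case (I). Write $\mathcal A=\overline{\bigcup_i\mathcal A_i}$, where $\mathcal A_i=q_iM_{d_i}(C(X_i))q_i$ and $q_i$ vanishes nowhere. Let $\mathcal D_i$ be the span of the central projections of $\mathcal A_i$. Its algebraic tensor power $\mathcal D_i^{\otimes n}$ consists of the locally constant functions on $X_i^n$.

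For a projection $P\in\mathcal A_i^{\otimes n}$ put
$$
P^{(i)}=\operatorname{rank}P/\operatorname{rank}q_i^{\otimes n}\in\mathcal D_i^{\otimes n}.
$$
Every trace on $\mathcal A_i^{\otimes n}$ is an integral of normalized matrix traces, so it takes the same value on $P$ and $P^{(i)}$. Every projection of $\mathcal A^{\otimes n}$ is unitarily equivalent to one in some $\mathcal A_i^{\otimes n}$. Consequently, $\tau\sim\tau'$ if and only if $\tau$ and $\tau'$ agree on the projections of $\mathcal A$.

Let $\mathcal Y$ be generated by the elements $E(P)$, for projections $P\in\mathcal A$. Then (a) follows from $\mu(hP)=\mu(\bar hE(P))$.

*Approximation of the projections of $\mathcal Y^{\otimes n}$.* Let $\mathcal N_i=(z\mathcal A_i)''$. On $\mathcal N_i$, the trace-preserving expectation onto $\mathcal N_i'\cap z\mathcal M$ is the center-valued trace of $\mathcal N_i$. It therefore maps $zP$ to $zP^{(i)}$ for every projection $P\in\mathcal A_i$. These relative commutants decrease to $\mathcal Z$, so $zP^{(i)}\to E(P)$ in $L^2$.

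Taking polynomials and tensor products, we see that every projection $p\in\mathcal Y^{\otimes n}$ is an $L^2$-limit of elements $z_ny_l$, with $y_l$ self-adjoint in some $\mathcal D_i^{\otimes n}$. Each $y_l$ has finite spectrum, so $p_l=1\{y_l>1/2\}$ belongs to $\mathcal A^{\otimes n}$. Since $p$ is central,
$$
\|E(p_l)-p\|_2\le\|z_np_l-p\|_2\le2\|z_ny_l-p\|_2\to0.
$$

*Projections of almost constant trace.* The minimal rank of $q_i$ is unbounded in $i$. Otherwise an ultralimit of point evaluations would be a finite-dimensional representation of $\mathcal A$. Fix $i$ with $\operatorname{rank}q_i\ge k$ everywhere, where $\log k>2R/\zeta$. For large $N$ we have $n':=N-n\ge\zeta n/2$.

The bundle $q_i^{\otimes n'}$ is pulled back from a disjoint union of products of Grassmannians, each of dimension at most $n'd_i^2$. On each of these products its rank $K$ is at least $k^{n'}\ge e^{nR}$.

A complex vector bundle of rank $K$ over a finite complex of dimension $D$ has a trivial subbundle of every rank at most $K-D/2$ [Hu, Chapter 9, Theorem 1.2]. For large $N$ we may therefore choose subbundles of rank $\lceil e^{-nR}K\rceil$. Pulling them back gives a projection $P'\in\mathcal A^{\otimes n'}$ on which every tracial state takes a value in $[e^{-nR},2e^{-nR}]$.

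Now take $P_l=p_l\otimes P'$ and $g=z_n\otimes E(P')$. For large $l$, the projection $P_l$ differs from $0$ and $1$. Both $P_l$ and $1-P_l$ are then full, because $\mathcal A^{\otimes N}$ is simple. This proves (b) with $C=2$. ∎
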